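# Decomposability and Generalization: The Sample Complexity of Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor returns the highest-scoring of exponentially many outputs. Without margin assumptions, the known general bounds on its sample complexity grow with the logarithm of the number of outputs, and hence linearly with the number $n$ of output variables. We show that decomposability, the condition that makes inference tractable in any semiring, makes this dependence logarithmic. For decomposable predictors with $d$ parameters and size $s$, the agnostic sample complexity is $\Theta((d\log n\log s+\log(1/\delta))/\varepsilon^2)$. Empirical risk minimization attains this for all features and all bounded losses. In the worst case, no learner does better under the Hamming loss. We also obtain tight bounds for trees, bounded-treewidth graphs and grids, and polylogarithmic bounds for tagging, parsing and alignment. Efficient inference alone does not have this effect: predictors based on graph cuts need a sample linear in $n$.

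## 1. Introduction

Taggers, parsers and sequence aligners typically score each candidate output with a linear function of $d$ parameters and find the best candidate by dynamic programming. How many examples are needed to predict almost as well as the best parameters do?

The standard answer counts the hyperplanes on which two outputs tie. It is proportional to $d\log|\mathcal Y|$, where $\mathcal Y$ is the output space, and so to $dn\log k$ for $n$ variables with $k$ labels each. Bounds of this kind appear in multiclass learning (Daniely & Shalev-Shwartz, 2014), predict-then-optimize learning (El Balghiti et al., 2019), and data-driven algorithm design (Balcan et al., 2024).

The difficulty with large output spaces goes back to Collins (2001). Taskar et al. (2003) obtained a logarithmic dependence on $n$ for margin bounds, and Cortes et al. (2016) extended such bounds to general factor graphs. These results involve the norms of the features and a margin loss, so they do not guarantee performance close to the best predictor in the loss of interest. To our knowledge, the margin-free question has remained open even for Viterbi decoding, with an exponential gap in its dependence on $n$.

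In this paper, we answer it using the central idea of Friesen & Domingos (2016). They showed that one condition, that the factors of each product share no variables, makes summation tractable regardless of the semiring. We apply this condition in the semiring of sets of solutions. There it allows a predictor to be rewritten as a shallow circuit with the same outputs. We then prove that sample complexity is at most proportional to $d$ times the depth, whatever the size of the circuit. Finally, we construct matching lower bounds that hold against all learners. Table 1 in Section 5 summarizes the consequences.

## 2. The depth theorem

Throughout, logarithms are base 2, $d\ge2$, and $\theta\in\mathbb R^d$ is the parameter vector. An *atom* $a$ is a symbol with a feature vector $\psi_a\in\mathbb R^d$. A *monomial* $\alpha$ is a finite multiset of atoms, and its *score* is $\theta(\alpha)=\sum_{a\in\alpha}\langle\theta,\psi_a\rangle$. Finite sets of monomials form a commutative semiring, with $A\oplus B=A\cup B$ and $A\otimes B=\{\alpha\beta:\alpha\in A,\ \beta\in B\}$.

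**Definition 1.** A *program* is a rooted directed acyclic graph (DAG). Each leaf holds an atom or the empty monomial, and each other node applies $\oplus$ or $\otimes$ to two children. Node $v$ thus computes a nonempty set $M_v$ of monomials. We write $\mathrm{Opt}_v(\theta)$ for the set of its highest-scoring members. The *depth* of $v$ is the length of its longest path to a leaf.

Evaluating a program in the max-sum semiring returns the highest score. This is the usual circuit model of dynamic programming (Jukna, 2015).

**Definition 2.** A *predictor* assigns a program with root $r(x)$ to each input $x$. Its output is $h_\theta(x)=g(x,\mathrm{Opt}_{r(x)}(\theta))$ for a fixed function $g$.

Both the program and its features may depend on $x$ arbitrarily. The function $g$ breaks ties and decodes the solution. Replacing a program by another that computes the same set leaves the predictor unchanged.

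A learner receives i.i.d. examples $(x,y)$ from an arbitrary distribution. With probability $1-\delta$, it must return a function whose expected loss is at most $\inf_\theta\mathbb E\,\ell(h_\theta(x),y)+\varepsilon$. The *Hamming loss* is the fraction of output variables predicted wrongly.

**Definition 3.** Let $m_K=(K+\log(1/\delta))/\varepsilon^2$. A family of predictors has *capacity* $O(K)$ if, for every member and every loss in $[0,1]$, empirical risk minimization succeeds with $O(m_K)$ examples. It has capacity $\Omega(K)$ if, for some member and the Hamming loss, every learner needs $\Omega(m_K)$ examples whenever $\varepsilon$ and $\delta$ are below an absolute constant. It has capacity $\Theta(K)$ if both hold.

Lower bounds therefore cover randomized and improper learners. We use two standard facts, under the usual measurability conventions.

- **(F1)** For a class of $[0,1]$-valued functions of pseudo-dimension $K$, a sample of size $O(m_K)$ estimates all means within $\varepsilon$, with probability $1-\delta$ (Li et al., 2001).
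- **(F2)** Agnostically learning the class of all binary functions on $K\ge1$ points requires $\Omega(m_K)$ examples for small enough $\varepsilon,\delta$ (Anthony & Bartlett, 1999, Ch. 5).

**Theorem 1 (Depth theorem).** *Suppose all programs of a predictor have depth at most $D$. On any $m\ge d$ inputs, it produces at most $\binom md12^{dD}$ distinct tuples of predictions as $\theta$ varies. For every loss, the loss class has pseudo-dimension at most $d(8D+4)$. The capacity is thus $O(d(D+1))$.*

*Proof.* For a list $L$ of nodes, taken from any programs, let $N(L)$ be the number of distinct tuples $(\mathrm{Opt}_v(\theta))_{v\in L}$. We first show that, if $|L|\ge d$,

$$N(L)\le\sum_{I\subseteq L,\ |I|=d}N(I).\tag{1}$$

Fix a tuple $(A_v)_{v\in L}$ realized by some parameter vector. Let $K_v$ be the polyhedron of all $\theta$ satisfying

$$\theta(\alpha)\ge\theta(\beta)\quad(\alpha,\beta\in A_v),\qquad\theta(\alpha)\ge\theta(\beta)+1\quad(\alpha\in A_v,\ \beta\in M_v\setminus A_v).$$

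This polyhedron depends only on $v$ and $A_v$, and each of its points has $\mathrm{Opt}_v(\theta)=A_v$. The intersection $\bigcap_{v\in L}K_v$ contains a large multiple of the realizing vector, so it has a unique point $\theta^*$ of least Euclidean norm.

By the Karush–Kuhn–Tucker (KKT) conditions, $\theta^*$ is a nonnegative combination of the normals of tight constraints. By Carathéodory's theorem for cones, at most $d$ of these suffice. Choose a sublist $I$ of $d$ nodes that contributes all of them. The KKT conditions are also sufficient, so $\theta^*$ is the least-norm point of $\bigcap_{v\in I}K_v$. Thus $I$ and $(A_v)_{v\in I}$ determine $\theta^*$, which determines the whole tuple. This proves (1).

Now let $N_D$ be the maximum of $N(I)$ over lists of $d$ nodes of depth at most $D$. Clearly $N_0=1$. Given such a list with $D\ge1$, let $L$ list the $2d$ children, with a leaf standing in twice for its own children.

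At a product node, the optimal set is the product of the children's optimal sets. At a sum node, it is the first child's optimal set, the second child's, or their union. Hence, by (1),

$$N(I)\le3^dN(L)\le3^d\binom{2d}{d}N_{D-1}\le12^dN_{D-1}.$$

So $N_D\le12^{dD}$. Applying (1) to the $m$ roots gives the first claim.

If $m=ud\ge d$ examples are pseudo-shattered, then $2^m\le(eu)^d12^{dD}$. Since $\log(eu)\le u/2+2$, we get $u\le u/2+2+4D$, so $u\le8D+4$. The capacity bound follows from (F1). ∎

The remaining proofs are in Appendix A.

Inequality (1) is a support-vector argument, close to the compression scheme of Daniely & Shalev-Shwartz (2014). For the exact-match loss, compression already gives a learner whose sample size is independent of $n$ (see also David et al., 2016). Our lower bounds show that this fails for the Hamming loss. The new step in Theorem 1 is to compress at *every level* of the program, so that only $d$ nodes ever need to be tracked. For general parallel arithmetic computations, Alonso & Montaña (2007) bound the VC dimension quadratically in both the depth and the number of parameters.

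The closest combinatorial work counts the optimal solutions of a single instance. With one parameter, an $n$-vertex DAG has $n^{\Theta(\log n)}$ parametric shortest paths in the worst case (Gusfield, 1980; Carstensen, 1983; Mulmuley & Shah, 2001). Barth et al. (2022) and Chillara et al. (2026) treat several parameters, and Hrubeš & Yehudayoff (2021) relate such counts to monotone formula size. We claim no novelty for single-instance counts. Even a count of $n^{O(d\log n)}$, inserted into the standard bound, gives a sample size quadratic in $d$. Theorem 1 counts over all examples jointly and gives the optimal linear dependence.

## 3. Learning decomposable predictors

We now specialize to the max-sum form of the functions of Friesen & Domingos (2016), with learnable weights.

**Definition 4.** A *decomposable max-sum function* $S$ over finite-valued variables $Y_1,\dots,Y_n$ is a rooted DAG with three kinds of nodes:

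1. A *leaf* has a literal $[Y_j=c]$ and a weight. Its value is the weight if the literal holds, and $-\infty$ otherwise.
2. A *product node* has a weight and at least two children, whose scopes are pairwise disjoint. Its value is its weight plus the values of its children.
3. A *max node* takes the largest value of its children.

The *scope* of a node is the set of variables below it. The weight of node $v$ is $\langle\theta,\psi_v\rangle$, and the *size* of $S$ is its number of nodes plus edges.

A *derivation* is the tree obtained by expanding one child of each max node and all children of each product node. Give each weighted node an atom, so that each derivation has a monomial. Then $S(y)$ is the best score of a derivation whose literals agree with $y$.

Decomposability means that a derivation mentions each variable at most once. This has two consequences. First, every derivation agrees with some $y$. The maximizers of $S$ are therefore exactly the assignments that agree with an optimal monomial. This is the sum-product theorem in the max-sum semiring, and it shows that maximizing $S$, with any fixed tie-breaking order, is a predictor in the sense of Definition 2. The same holds if the output is the best derivation. We call these *decomposable predictors*.

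Second, a derivation has at most $n$ leaves. This permits the depth reduction of Valiant et al. (1983), of which we prove the version we need.

**Lemma 1.** *For $n,s\ge2$, the monomials of a decomposable max-sum function of size $s$ on $n$ variables are computed by a program of depth $O(\log n\log s)$.*

Together with Theorem 1, this gives the upper bound in our main result.

**Theorem 2.** *Decomposable predictors with $d$ parameters, $n\ge2$ variables and size at most $s\ge2$ have capacity $O(d\log n\log s)$. There is an absolute constant $C$ such that, for all $n\ge4$ and $s\ge Cn$, their capacity is*

$$\Theta(d\log n\log s).$$

The weights need not be linear in $\theta$. Suppose they are computed from $x$ by a ReLU network with $d$ parameters, which may be shared across units. Combining Lemma 1 with the layerwise counting of Bartlett et al. (1998) shows that inference costs no more than $O(\log n)$ additional layers.

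**Theorem 3.** *If the network has at most $L$ layers and $U$ units on each input, the resulting decomposable predictors have capacity $O(d(L+\log n)\log(sU))$.*

For graphical models, Theorem 1 gives finer bounds than Theorem 2. A *Markov network predictor* on an $n$-vertex graph $G$ with $k\ge2$ labels maximizes

$$\Big\langle\theta,\ \sum_v\psi_v(x,y_v)+\sum_{uv\in E(G)}\psi_{uv}(x,y_u,y_v)\Big\rangle$$

over $y\in\{0,\dots,k-1\}^n$, with a fixed tie-breaking order. The *treedepth* $\mathrm{td}(G)$ is the least height, counted in vertices, of a rooted forest on $V(G)$ in which every edge of $G$ joins a vertex to an ancestor.

**Theorem 4.** *Markov network predictors on $G$ have capacity $O(d(\mathrm{td}(G)\log k+\log n))$.*

## 4. Lower bounds

To prove lower bounds, we store many bits in each parameter and make inference retrieve them. Bit extraction is familiar from neural networks (Bartlett et al., 1998). Here it must be carried out by a single maximization over local terms.

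**Definition 5.** A *$b$-bit reader* on $G$ consists of a set $O$ of at least $n/2$ vertices and functions $f_1(y;t),\dots,f_b(y;t)$. Each $f_j$ is a sum of vertex and edge terms that are affine in $t$. For every $t\in\{0,\dots,2^b-1\}$, every maximizer of $f_j(\cdot\,;t)$ must label all of $O$ with the $j$th bit of $t$.

**Lemma 2.** *If $G$ has a $b$-bit reader with $b\ge1$, then Markov network predictors on $G$ have capacity $\Omega(db)$.*

A vertex can compute one digit of $t$ if its neighbors hold all the more significant digits. This leads to the following structure, which is essentially a first-fit coloring of a minor of $G$.

**Definition 6.** A *ladder of height $h$* in $G$ is a family of disjoint connected vertex sets, called *blocks*, each with a level in $\{1,\dots,h+1\}$. Every block is adjacent to a block of each lower level. Exactly one block $O$ has level $h+1$, and it contains at least half of the vertices.

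**Lemma 3.** *A ladder of height $h$ yields a reader for $h\lfloor\log k\rfloor$ bits. This remains true if the vertices of $O$ have only the labels 0 and 1.*

These constructions use features of very different magnitudes. Their margins are tiny, so they are consistent with the known margin bounds.

## 5. Applications to specific models

**Table 1.** Capacity of structured predictors with $d$ parameters, $n$ output variables and $k$ labels. Precise conditions are given in the corresponding statements.

| Model | Bound from counting outputs | This paper |
|---|---|---|
| Decomposable, size $s$ | $O(dn\log s)$ | $\Theta(d\log n\log s)$ |
| Trees | $O(dn\log k)$ | $\Theta(d\log n\log k)$ |
| Treewidth $w$ | $O(dn\log k)$ | $\Theta(dw\log(n/w)\log k)$ |
| Chains, $k=O(1)$ or $k\ge\log^2n$ | $O(dn\log k)$ | $\Theta(d\log n\log k)$ |
| Parsing and segmentation | $O(dn\log k)$ | $O(d\log n\log(nk))$ |
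| Planar graphs, $k\ge4$ | $O(dn\log k)$ | $\Theta(d\sqrt n\log k)$ |
| Graph cuts | $O(dn)$ | $\Theta(dn)$ |

### 5.1 Trees and bounded treewidth

Low treewidth implies low treedepth. Conversely, the binomial trees that are hard for first-fit coloring (Gyárfás & Lehel, 1988) give tall ladders. The resulting bounds match.

**Corollary 1.** *For all $w\ge1$, $n\ge2w$ and $k\ge2$, Markov network predictors on $n$-vertex graphs of treewidth at most $w$ have capacity $\Theta(dw\log(n/w)\log k)$.*

### 5.2 Sequence labeling

A chain has no tall ladder, since a block has at most two neighbors. We instead store digits in the differences between consecutive labels. This adapts the shifting idea of Carstensen (1983) and Mulmuley & Shah (2001).

**Corollary 2.** *For $n\ge4$ and $k\ge2$, Viterbi predictors on the $n$-vertex chain have capacity $O(d\log n\log k)$ and $\Omega(d\log n\log(2+k/\log n))$.*

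These bounds match for constant $k$ and for $k\ge(\log n)^{1+c}$, with any fixed $c>0$. In the intermediate range, we determine the capacity only up to a factor $O(\log\log n)$.

### 5.3 Parsing, segmentation and alignment

These models use potentials on spans or edit operations, and their dynamic programs are decomposable.

**Corollary 3.** *Consider inputs of length at most $n$ and arbitrary real features of each anchored rule, segment, or edit operation. CKY parsing with $k$ nonterminals and segmentation with $k$ labels have capacity $O(d\log n\log(nk))$. Pairwise alignment has capacity $O(d\log^2n)$, even with arbitrary features of whole gaps.*

For alignment with $d$ parameters, Balcan et al. (2024) prove a pseudo-dimension bound of $O(nd\log n+d\log d)$. They reduce it to $O(\log n)$ for the affine-gap model, which has a constant number of integer-valued features. Their general bound also permits global features of the alignment. For features that add over edit operations, Corollary 3 improves its dependence on $n$ exponentially.

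### 5.4 Grids and graph cuts

Large treewidth forces a large sample on every connected graph.

**Corollary 4.** *Let $k\ge4$. Markov network predictors on planar graphs have capacity $O(d\sqrt n\log k)$, and this is tight on the square grid. Moreover, there is an absolute $\gamma>0$ such that, on every connected graph of treewidth $w\ge1$, the capacity is $\Omega(dw^\gamma\log k)$ and $O(dw\log n\log k)$.*

Thus, for fixed $k\ge4$, a sequence of connected graphs has capacity $d\cdot\mathrm{polylog}(n)$ exactly when it has polylogarithmic treewidth.

One might expect any polynomial-time inference algorithm to bring a similar benefit. Binary networks whose edge terms have the form $cy_uy_v$ with $c\ge0$ are called *attractive*, and are maximized by a minimum cut (Greig et al., 1989). For them, the counting bound cannot be improved.

**Corollary 5.** *For $n\ge4$, there is a binary Markov network predictor with parameter space $\{\theta:\theta_d\ge0\}$ that is attractive for all inputs and parameters and has capacity $\Theta(dn)$.*

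## 6. Conclusion

We determined the agnostic sample complexity of decomposable structured predictors up to a constant factor. Their dependence on the number of output variables is exponentially smaller than counting outputs suggests. The saving comes from the small depth that decomposability permits, and tractable models such as graph cuts do not share it.

Our results are statistical, and they do not make empirical risk minimization efficient. The remaining $\log\log n$ factor for chains is open, as is a constant-factor characterization for each individual graph.

## Appendix A. Proofs

### A.1 Upper bounds

**Proof of Lemma 1.** Replace each product node by a tree of binary product nodes. The top one keeps the atom, and the others get the empty monomial. There are now at most $s$ nodes. Write $a_p$ for the singleton set holding the monomial attached to product node $p$.

A *context* from $u$ to $v$ is a derivation from $u$ in which one occurrence of $v$, the *hole*, is left unexpanded. The hole contributes no atom and does not count as a leaf. We construct sets $T_u^r$ and $C_{u,v}^r$ with two properties:

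- $T_u^r$ consists of monomials of derivations from $u$, and covers all those with at most $2^r$ leaves.
- $C_{u,v}^r$ consists of monomials of contexts from $u$ to $v$, and covers all those with fewer than $2^r$ leaves.

Let $T_u^0$ contain the atoms of the leaves reachable from $u$ by expanding only max nodes. Let $C_{u,v}^0$ contain the empty monomial if $v$ is reachable in this way, including $v=u$, and be empty otherwise. Define

$$T_u^{r+1}=T_u^r\oplus\bigoplus_p C_{u,p}^r\otimes a_p\otimes T_{p'}^r\otimes T_{p''}^r,$$

$$C_{u,v}^{r+1}=C_{u,v}^r\oplus\bigoplus_{p,\,(p',p'')}C_{u,p}^r\otimes a_p\otimes C_{p',v}^r\otimes T_{p''}^{r+1}.$$

Here $p$ ranges over product nodes with children $p',p''$, taken in both orders in the second equation. Terms with an empty factor are omitted. Each term glues together valid derivations or contexts, so only coverage needs to be checked.

Consider a derivation with more than $2^r$ and at most $2^{r+1}$ leaves. Take a deepest node with more than $2^r$ leaves below it. It is a product node. Each of its children has at most $2^r$ leaves, and the context above it has fewer than $2^r$. So the derivation is covered.

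Consider a context with at least $2^r$ and fewer than $2^{r+1}$ leaves. On the path to the hole, take the deepest node with at least $2^r$ leaves below it. It is again a product node. The context above it and the context from its child on the path each have fewer than $2^r$ leaves. Its other child has fewer than $2^{r+1}$. So the context is covered.

By decomposability, $T_{\rm root}^{\lceil\log n\rceil}$ is the set of all monomials. It is computed in at most $2\lceil\log n\rceil+1$ stages. Each stage forms at most $s^2$ unions of at most $2s+1$ terms, and each term has at most four factors. A stage therefore has depth $O(\log s)$. ∎

**Proof of Theorem 3.** The leaves of a derivation are distinct nodes, so we may assume $n\le s$. Fix $m\ge d$ inputs. View the $L$ layers, followed by the stages of Lemma 1, as $R\le L+2\lceil\log n\rceil+1$ steps.

We refine a partition of $\mathbb R^d$ at each step. The invariant is that, on each part, all unit values and optimal scores computed so far are fixed polynomials in $\theta$ of degree at most $L$.

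To maintain it at a layer, fix the signs of the preactivations. To maintain it at a stage, fix the sign of the difference between the optimal scores of every two terms in each union. Either step involves at most $mQ$ polynomials, where $Q=U+9s^4$.

Any $M\ge d$ polynomials of degree at most $L$ in $d$ variables have at most $(8eLM/d)^d$ sign patterns in $\{-,0,+\}^M$ (Goldberg & Jerrum, 1995). The final partition thus has at most $(8eLQm/d)^{dR}$ parts. On each part, the best terms of every union are fixed, and hence so are all optimal sets and predictions.

Pseudo-shattering therefore requires $m/d\le R\log(8eLQm/d)$. This gives $m=O(dR\log(LQR))$. Since $L\le U$ and $n\le s$, the claim follows from (F1). ∎

**Proof of Theorem 4.** Take a forest of height $\mathrm{td}(G)$. For each vertex $v$, labeling $\sigma$ of its ancestors, and label $c$, create an atom $a_{v,\sigma,c}$. Its feature vector is the sum of the features of $v$ and of the edges from $v$ to its ancestors. Define

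$$F_{v,\sigma}=\bigoplus_c\Big(a_{v,\sigma,c}\otimes\bigotimes_{u\text{ child of }v}F_{u,(\sigma,c)}\Big).$$

The product over the roots has one monomial for each labeling of $G$, with the correct score.

By Kraft's inequality, programs of depths $D_i$ can be combined by a binary tree into one of depth at most $\lceil\log\sum_i2^{D_i}\rceil$. Building every sum and product this way, the depth $D_v$ of $F_{v,\sigma}$ satisfies

$$2^{D_v}\le4k\Big(1+\sum_{u\text{ child of }v}2^{D_u}\Big).$$

By induction, $2^{D_v}\le n_v(4k)^{h_v}$, where $n_v$ and $h_v$ are the size and height of the subtree at $v$. The total depth is at most $\mathrm{td}(G)\log(4k)+\log n+1$. Apply Theorem 1. ∎

### A.2 Readers

**Proof of Lemma 2.** Write $f_j(y;t)=tf_j'(y)+f_j''(y)$. Use the $(d-1)b$ inputs $(i,j)$ with $1\le i<d$ and $1\le j\le b$. Give input $(i,j)$ the score $\theta_if_j'+\theta_df_j''$. Setting $\theta_d=1$ and choosing the other coordinates in $\{0,\dots,2^b-1\}$ realizes, on $O$, every assignment of bits to these inputs.

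We reduce from binary classification on these inputs. Convert an example $(x,c)$ into a structured example by labeling all of $O$ with $c$ and all other vertices independently and uniformly. Outside $O$, every prediction has the same expected loss. On $O$, some parameter vector always predicts the Bayes-optimal bit $c^*(x)$.

Let $\eta(x)=\Pr[c=1\mid x]$. For a learned function, let $\rho(x)$ be the fraction of $O$ that it does not label $c^*(x)$. Its excess Hamming risk is at least

$$\tfrac12\,\mathbb E\big[\,|2\eta(x)-1|\,\rho(x)\big].$$

Predict the bit 1 exactly when more than half of $O$ is labeled 1. This prediction differs from $c^*(x)$ only if $\rho(x)\ge1/2$. Excess Hamming risk $\varepsilon$ thus yields excess classification risk at most $4\varepsilon$. Apply (F2). ∎

The constructions below rely on two observations.

*Priorities.* Let $g_0,\dots,g_r$ be functions of $(y,t)$. Only finitely many pairs $(y,t)$ are relevant. Hence, for small enough $\lambda>0$, maximizing $\sum_j\lambda^jg_j$ over $y$ is equivalent to maximizing $g_0$, then $g_1$ among its maximizers, and so on. We describe each score by such a list.

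*Digits.* Let $B\ge2$ be a power of two, and write $t=\sum_{i=1}^hz_iB^{h-i}$ with $0\le z_i<B$. Define

$$r_j=B^{j-h}\big(t+\tfrac12\big)-\sum_{i<j}B^{j-i}z_i,\qquad q_j(z)=zr_j-\frac{z(z+1)}2.\tag{2}$$

Then $z_j<r_j<z_j+1$ and $q_j(z)-q_j(z-1)=r_j-z$. So $z_j$ is the unique maximizer of $q_j$ over the integers.

**Proof of Lemma 3.** Set $B=2^{\lfloor\log k\rfloor}$. Let $g_0$ count the edges inside blocks whose endpoints have equal labels. Its maximizers are the labelings that are constant on each block.

For each block of level $j\le h$, choose a vertex $v$ in it. For each $i<j$, also choose an edge $u_iw_i$ with $u_i$ in this block and $w_i$ in a block of level $i$. Let $g_j$ be the sum, over the blocks of level $j$, of

$$B^{j-h}\big(t+\tfrac12\big)y_v-\frac{y_v(y_v+1)}2-\sum_{i<j}B^{j-i}y_{u_i}y_{w_i}.$$

We claim that the labelings surviving $g_0,\dots,g_j$ are exactly those that are constant on blocks and give label $z_i$ to every block of level $i\le j$. If this holds for $j-1$, the displayed expression equals $q_j(y_v)$ on the survivors. The labels of the level-$j$ blocks are still unconstrained, so (2) gives the claim for $j$.

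Each bit of $t$ is a bit of some digit $z_i$. To read it, choose an edge $uw$ with $u\in O$ and $w$ in a block of level $i$. Let $g_{h+1}$ be the indicator that $y_u$ equals the required bit of $y_w$. ∎

### A.3 Theorem 2 and the corollaries

**Proof of Corollary 1.** A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half the size. Recursing until components have at most $w+1$ vertices gives $\mathrm{td}(G)=O(w\log(n/w))$. Also $\log n\le\log(n/w)+w$. Theorem 4 gives the upper bound.

For the lower bound, set $c=\lfloor(w+1)/2\rfloor$ and $q=\lfloor\log(1+n/(2c))\rfloor\ge1$. In the binomial tree of order $q$, the root has order $q$, and a node of order $i$ has one child of each order $0,\dots,i-1$. This tree has $2^q$ nodes.

Replace each non-root node of order $i$ by a clique of $c$ singleton blocks, with levels $ci+1,\dots,ci+c$. Keep the root as one vertex, and join the vertex sets of adjacent nodes completely. The cliques use $c(2^q-1)\le n/2$ vertices. Attach all remaining vertices to the root as a path, and let $O$ be this path together with the root.

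The graph has treewidth at most $2c-1\le w$. Its blocks form a ladder of height $cq=\Omega(w\log(n/w))$. Apply Lemmas 2 and 3. ∎

**Proof of Theorem 2.** The upper bound follows from Lemma 1 and Theorem 1.

For the lower bound, use the tree just constructed, with $c=1$ and $q=\lfloor\log(1+\sqrt n)\rfloor$. At most $\sqrt n\le n/2$ vertices lie outside $O$. Give these $k=\lfloor s^{1/4}\rfloor$ labels, and give the vertices of $O$ two labels. Lemmas 2 and 3 give capacity $\Omega(d\log n\log s)$.

It remains to write this network as a decomposable function of size at most $s$. Root the tree. For each vertex $v$ and label $a$ of its parent, create a max node $F_{v,a}$. The root gets a single such node.

The node $F_{v,a}$ has one child for each label $b$ of $v$, which is the product of two factors. The first is a leaf $[Y_v=b]$ that carries the potentials of $v$ and of its parent edge. The second is the product of the nodes $F_{u,b}$ over the children $u$ of $v$, and is shared across all $a$. Empty products are omitted, and products with one factor are replaced by that factor.

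This function is decomposable and has size $O(\sqrt n\,k^2+n)=O(\sqrt{ns})$. That is at most $s$ when $s\ge Cn$ for a large enough $C$. ∎

**Proof of Corollary 2.** The upper bound follows from Corollary 1 with $w=1$. For the lower bound, let $h=\lfloor\log n\rfloor-1$ and $T=2^h$. Number the vertices from 0, and let $O=\{T,\dots,n-1\}$.

*Case $k<4h$.* It suffices to read $h$ bits. Fix a bit position, and let $b_p$ be that bit of the integer $p$. As the top priority, require that all labels lie in $\{0,1\}$ and that $y_{T-1}=y_T=\dots=y_{n-1}$. Then, for $p=0,\dots,T-1$ in order, use the priority

$$\mathbf 1[y_p=b_p]\,\Big(t-p+\tfrac12+T\cdot\mathbf 1[y_{p-1}=b_p]\Big),$$

omitting the last term when $p=0$. The second factor is positive if $p\le t$ or $y_{p-1}=b_p$, and negative otherwise. This forces $y_p=b_p$ for $p\le t$ and $y_p=y_{p-1}$ for $p>t$. All of $O$ therefore receives the label $b_t$.

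*Case $k\ge4h$.* Let $B\ge2$ be the largest power of two with $2hB\le k$. Use labels $(u_p,c_p)$, where $u_p\in\{0,\dots,hB-1\}$ and $c_p\in\{0,1\}$. The pairs $(0,0)$ and $(0,1)$ serve as the output labels 0 and 1. The top priority $g_0$ excludes unused labels, makes all $c_p$ equal, and sets $u_p=0$ on $O$.

For $1\le p<T$, call $(p-1,p)$ *edge $p$*. Give it level $j$ if $2^{j-1}$ is the largest power of two dividing $p$. Define a Gray code by setting $\Gamma(0)=0\in\{0,1\}^h$ and obtaining $\Gamma(p)$ from $\Gamma(p-1)$ by flipping the coordinate equal to the level of $p$. Let $\sigma_p=1$ if this coordinate becomes 1, and $\sigma_p=-1$ otherwise. Put

$$\Delta_p=\sigma_p(u_p-u_{p-1}).$$

Call an edge $p$ of level $j$ *correct* if $\Delta_p=z_j$. The values $u_p=\sum_j\Gamma_j(p)z_j$ lie in the allowed range and make all these edges correct.

For an edge $p$ of level $j$ and each $i<j$, put $p_i^\pm=p\pm2^{i-1}$. Both are edges of level $i$. Define

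$$W_{p,i}=\sigma_p\big(u_{p_i^+}\Delta_{p_i^+}-u_{p_i^-}\Delta_{p_i^-}\big),$$

which is a sum of two edge terms.

Suppose all edges of level below $j$ are correct. Then $\Delta_{p_i^\pm}=z_i$. Moreover, every edge between vertices $p_i^-$ and $p_i^+$, other than edge $p$, has level below $j$. Thus $u_{p_i^+}-u_{p_i^-}$ differs from $u_p-u_{p-1}$ by a quantity that depends only on $t$. It follows that

$$W_{p,i}=z_i\Delta_p+(\text{a function of }t\text{ alone}).$$

For $j=1,\dots,h$, take the priority

$$g_j=\sum_{p\text{ of level }j}\Big(B^{j-h}\big(t+\tfrac12\big)\Delta_p-\frac{\Delta_p(\Delta_p+1)}2-\sum_{i<j}B^{j-i}W_{p,i}\Big).$$

When all lower-level edges are correct, $g_j$ equals $\sum_pq_j(\Delta_p)$ plus a function of $t$ alone. The Gray-code labeling maximizes all these summands simultaneously. By (2) and induction, the survivors of $g_0,\dots,g_j$ are exactly the maximizers of $g_0$ whose edges of level at most $j$ are correct.

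Finally, to read a bit of $z_i$, choose an edge $p$ of level $i$. Let $g_{h+1}$ be the indicator that $c_p$ equals that bit of $\Delta_p$. This gives a reader for $h\log B=\Omega(\log n\log(2+k/\log n))$ bits.

In both cases, apply Lemma 2. ∎

**Proof of Corollary 3.** The CKY chart has a max node for each labeled span and a weighted product node for each anchored binary rule. The children of a product cover disjoint positions, so the chart is decomposable. Its size is $O(n^3k^3)$.

For segmentation, represent a labeled segment ending at position $j$ by a literal for $Y_j$. The usual recurrence multiplies this leaf by a node whose scope contains only earlier variables.

For alignment, represent a substitution or a whole gap ending in cell $(i,j)$ by a literal for $Y_{i+j}$. Every operation increases $i+j$, so the recurrence is again decomposable. It has at most $2n$ variables and size $O(n^3)$.

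In each case the monomial determines the output. Apply Theorem 2. ∎

**Proof of Corollary 4.** Planar graphs have treedepth $O(\sqrt n)$, by recursive use of the separator theorem of Lipton & Tarjan (1979). Graphs of treewidth $w$ have treedepth $O(w\log n)$. Theorem 4 gives both upper bounds.

Suppose $G$ is connected and has a $g\times g$ grid minor with $g\ge2$. Enlarge the branch sets, keeping them connected, until they cover $G$. Let $h=\lfloor g/2\rfloor$. One of the four $h\times h$ corners covers at most $n/4$ vertices. Fix that corner.

Regard each label as a pair of values in $\{0,\dots,\lfloor\sqrt k\rfloor-1\}$, excluding unused labels by a top priority. Vertex and edge terms on $G$ can then express any such terms on the *doubled graph*. This graph has two copies of each vertex, and distinct copies are adjacent when their originals are equal or adjacent.

For $j\le h$, let block $j$ consist of the first copies of row $j$ of the corner and the second copies of its column $j$. These blocks are disjoint and connected, and blocks $i$ and $j$ are adjacent at grid position $(i,j)$. Let $O$ contain both copies of every vertex outside the corner. It is connected and adjacent to every block.

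This is a ladder of height $h$ in the doubled graph. Taking $(0,0)$ and $(1,1)$ as the output labels, Lemmas 2 and 3 give capacity $\Omega(dg\log k)$ on $G$. This settles the square grid.

Chekuri & Chuzhoy (2016) prove that, for some absolute $\gamma>0$, every graph of treewidth $w$ has a grid minor of side $\Omega(w^\gamma)$. This gives the general lower bound when $w$ exceeds a constant. For smaller $w$, a leaf of a spanning tree and its complement form a ladder of height 1, which gives $\Omega(d\log k)$. ∎

**Proof of Corollary 5.** The upper bound is Theorem 4 with $\mathrm{td}(G)\le n$.

For the lower bound, take the complete graph and $h=\lfloor n/4\rfloor$. Use two singleton blocks $L_j,R_j$ at each level $j\le h$, and let $O$ contain the other vertices. In the proof of Lemma 3, let $L_j$ use its edges to $R_i$ for $i<j$, and let $R_j$ use its edges to $L_i$. Let $O$ read from the vertices $L_i$.

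Every edge term between the two sides has the form $-cy_{L_i}y_{R_j}$ with $c>0$. Exchanging the labels 0 and 1 at every $R_j$ makes these terms attractive, up to vertex terms. The remaining edge terms reward equal labels and involve no $R_j$, so they too are attractive up to vertex terms.

No edge term depends on $t$. In the predictor of Lemma 2, every edge term is therefore multiplied by $\theta_d\ge0$ and remains attractive. That lemma uses only parameters with $\theta_d=1$, so it gives capacity $\Omega(dn)$. ∎
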